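# Annealing the information distortion is nearly optimal for large reliable codes, or with spare classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Information Distortion method looks for a neural codebook by clustering responses into $N$ classes, and attacks the resulting non-convex problem by annealing from the uniform clustering. Parker, Dimitrov and Gedeon described the bifurcations of this process and left open whether it reaches the global optimum. An example with four responses shows that the optimum need not be connected to the uniform solution. Our main results are that annealing nevertheless comes close to the optimum in two settings, for finite alphabets of any size. We assume that the schedule is slow and long enough, and that each step returns a local maximizer at least as good as its starting point. First, if the responses fall into $k$ classes which the stimulus determines with vanishing error, then annealing with $N\ge k$ retains the entropy of these classes up to $o(\log k)$ as $k\to\infty$. Second, for every source, annealing with $N=\exp(\tilde O(k/\zeta))$ classes retains as much information as the best clustering into $k$ classes, up to $\zeta$ nats. In between, if the stimulus narrows the class down to $s$ candidates with small error, then $k^{O(s)}$ classes bring the loss down to a small multiple of $\log k$. These numbers cannot be much reduced. Under the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, a polynomial time algorithm with such guarantees needs $e^{\Omega(k)}$ classes for arbitrary sources, and $k^{\Omega(s)}$ classes when $s$ lies between a large constant and $\sqrt k$.**

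***Index Terms*—Annealing, clustering, global optimality, hardness of approximation, information distortion, neural coding**

## I. Introduction

Describing a sensory code means saying which neural responses stand for the same thing. The Information Distortion method [2] does this by clustering the responses $Y$ into classes $T\in\{1,\dots,N\}$ that keep as much information as possible about the stimulus $X$. The clustering $q(t|y)$ is found by annealing. One starts at the uniform clustering and follows local solutions of

$$\max_{q}\ F_\beta(q),\qquad F_\beta(q):=H(T|Y)+\beta I(X;T), \tag{1}$$

as $\beta$ increases. Deterministic Annealing [3] and the Information Bottleneck [4] use the same strategy.

Parker, Dimitrov and Gedeon [1] studied how the symmetry among the classes breaks during this process. They wanted to explain why annealing succeeds and when it might fail. The main problem they left open is whether annealing from the uniform solution always reaches the global optimum. They pointed out that NP-hardness makes an unqualified positive answer unlikely.

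The local theory has since been extended [5]–[8], but it does not compare the clustering that annealing finds with the best one. The optimization problem itself is solvable by dynamic programming for a binary stimulus [9], and the optimal value has been estimated in [10]. In general it is NP-hard [11], the equivalent problem of minimizing $H(X|T)$ is hard to approximate [12], and the Information Bottleneck is NP-hard as well [13]. We know of no published guarantee of near-optimality for annealing in (1).

This paper gives such guarantees. The governing quantity is the *ambiguity* $s$ of a clustering into $k$ classes: the number of classes that remain plausible once the stimulus is known. The model of a neural code in [1], which is almost deterministic on the level of classes, is the case $s=1$. There we show that annealing needs no spare classes, asymptotically as $k\to\infty$. In general $k^{O(s)}$ classes suffice to match the clustering up to a small multiple of $\log k$. Under a standard complexity hypothesis, and for $s$ between a large constant and $\sqrt k$, no efficient algorithm improves on this exponent by more than a constant factor.

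The proofs rest on an alternative that holds at every local maximizer. Responses that are still undecided among several classes cannot be strongly correlated with the stimulus within a class, since the clustering would then be unstable. Responses that are frozen into a class escape this constraint. However, they have cost entropy, and annealing pays entropy only in exchange for information. We make both halves quantitative and integrate over $\beta$.

Several ingredients have precedents. The link between instability and correlation within a class underlies the critical temperatures in [3], [5], [7]. An alternative between weak correlation and measurable progress drives the weak regularity lemma [14] and the analysis of decision trees in [15]. Those arguments refine a partition greedily, whereas annealing may merge and rearrange its classes. The treatment of decided and undecided responses recalls Trevisan's analysis of spectral partitioning [16]. Spare components have been used to make EM succeed on separated Gaussian mixtures [17]. Our hardness reduction takes the device of unordered tuples of vertices from [18], [19].

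Section II shows by example that the exact optimum can be out of reach. Section III formulates the problem and lists the results. Sections IV and V derive the two properties of annealing that we use. Section VI, the core of the paper, proves the guarantees, and Section VII proves the converses. Section VIII treats merging of classes, inexact maximization and the Information Bottleneck.

## II. A Case Study

Logarithms are natural throughout. Let $N=2$ and $0<\eta<1/36$. The response takes each of the values $\pm\frac12$ with probability $\eta/2$, and each of the values $\pm\eta$ with probability $(1-\eta)/2$. The stimulus is $X=\pm1$, with $p(x|y)=(1+xy)/2$.

*Proposition 2.1:* In the set of pairs $(q,\beta)$ for which $\beta\ge0$ and $q$ is an interior stationary point of $F_\beta$, consider the connected component of the uniform solution. Every clustering in it has $I(X;T)\le 9\eta^2/4$. The best clustering has $I(X;T)\ge\eta/16$.

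*Proof:* Put $m(y)=q(1|y)-q(2|y)$, $\bar m=Em(Y)$ and $c=E[Ym(Y)]$. Let $\psi(0)=0$ and $\psi'=\operatorname{artanh}$, so that $m^2/2\le\psi(m)\le m^2$. Then

$$F_\beta=\log2-E\psi(m)+\beta\Big(\tfrac12\psi(\bar m+c)+\tfrac12\psi(\bar m-c)-\psi(\bar m)\Big).$$

Split $m$ into its odd and even parts as a function of $y$. Changing the sign of the even part leaves $F_\beta$ unchanged.

An odd stationary point has $m(y)=\tanh(zy)$ with $z=\beta\operatorname{artanh}c$. The second derivative there in an even direction $h$ is

$$-E[h^2\cosh^2(zY)]+\frac{\beta c^2}{1-c^2}(Eh)^2 .$$

We have $|c|\le E|Y|\le3\eta/2$, and so $\beta c^2\le|zc|\le\frac34(1+\eta^2z^2)$. Also $\cosh^2(zY)\ge1+\eta^2z^2$. Hence this form is negative definite.

Near such a point $F_\beta$ is therefore strictly concave and symmetric in the even part, and all nearby stationary points are odd. The odd stationary points thus form an open and closed subset of the stationary set. It contains the uniform solution, and on it $I(X;T)=\psi(c)\le9\eta^2/4$.

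Finally, isolating the response $y=\frac12$ gives $I(X;T)\ge\frac\eta2\psi(\frac12)\ge\eta/16$. □

A global maximizer of $F_\beta$ is within $(\log 2)/\beta$ of the optimal information. So for large $\beta$, no continuation along stable or unstable branches leads to it from the uniform solution. The exact form of the question in [1] has a negative answer, and we turn to how close annealing comes.

## III. Analytic Formulation

A *source* is a distribution $p(x,y)$ on finite alphabets, with $K$ responses. We write $I_k^*$ for the largest value of $I(X;U)$ over all soft clusterings $p(u|y)$ into $k$ classes.

### A. Runs and codes

*Definition 3.1:* A *run* with $N$ classes consists of parameters $0=\beta_0<\dots<\beta_n=\beta_{\max}$ and clusterings $q_0,\dots,q_n$, where $q_0$ is uniform and, for $j\ge1$:

1) $q_j$ is a local maximizer of $F_{\beta_j}$;
2) $F_{\beta_j}(q_j)\ge F_{\beta_j}(q_{j-1})$.

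The run has *pace* $\rho$ if $\beta_{j+1}\le(1+\rho)\max(1,\beta_j)$ for all $j$. We write $I_{\rm out}$ for the value of $I(X;T)$ at $q_n$.

This is Algorithm 3.1 of [1] with a local solver that does not return a worse point than the previous solution. Nothing is assumed about which branch is chosen at a bifurcation, or where the solution lands after a jump.

*Definition 3.2:* Let $k\ge2$ and $1\le s\le k$. A soft clustering $U$ of the responses into $k$ classes is a *$(k,s,\delta)$-code* if there are lists $\mathcal L(x)$ of at most $s$ classes such that $P(U\notin\mathcal L(X))\le\delta$.

When $s=1$, the stimulus determines the class with error at most $\delta$. Every clustering into $k$ classes is a $(k,k,0)$-code.

### B. Summary of the results

1) If a $(k,1,\delta)$-code $U$ exists, then slow and long runs with $N\ge k$ have $I_{\rm out}\ge H(U)-o(\log k)$ as $\delta\to0$ and $k\to\infty$ (Theorem 6.2).
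2) With $k^{O(s)}$ classes, such runs match any $(k,s,\delta)$-code up to a multiple of $\log k$ that is small when $\delta$ is small (Theorem 6.4). For arbitrary sources, $\exp(\tilde O(k/\zeta))$ classes give $I_{\rm out}\ge I_k^*-\zeta$ (Corollary 6.5).
3) A run can end with only $(\log N)/s$ nats although a $(k,s,0)$-code carries $\log(k/s)$ (Theorem 7.1). For large $s$, and codes with a small fixed error, the Small Set Expansion Hypothesis limits every efficient algorithm to $O((\log N)/s)$ (Theorem 7.3).
4) When $I(X;Y)$ is bounded, annealing with spare classes and then merging them gives a nearly optimal clustering into $k$ classes (Theorem 8.1).

None of the bounds depends on the sizes of the alphabets.

## IV. Mathematical Preliminaries

### A. Notation

The variables $X,Y,T,U$ have the joint law $p(x,y)q(t|y)p(u|y)$. Expectation and variance given $T=t$ are denoted by $E_t$ and $\operatorname{Var}_t$. Classes of probability zero are ignored. For a clustering $q$ we put

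$$I:=I(X;T),\qquad J:=\log N-H(T|Y)\ge0 .$$

Thus $J$ is the entropy that has been spent, and $F_\beta=\log N+\beta I-J$. Standard information inequalities can be found in [20].

### B. The cost function along a run

Given a run, we regard $I$ and $J$ as step functions of $\beta$, equal to their values at $q_j$ on $[\beta_j,\beta_{j+1})$ and at $q_n$ when $\beta=\beta_{\max}$. If the pace is $\rho$, then

$$\beta\in[\beta_j,\beta_{j+1})\ \text{ and }\ \beta\ge1+\rho\quad\Longrightarrow\quad\beta_j\ge\beta/(1+\rho). \tag{2}$$

*Lemma 4.1:* The function $\Phi(\beta)=\beta I-J$ is non-negative and jumps only upward. For every $\theta>0$,

$$I_{\rm out}\ \ge\ \int_0^{\beta_{\max}}\frac{\theta\,(I+\theta J)}{(1+\theta\beta)^2}\,d\beta. \tag{3}$$

*Proof:* We have $\Phi(0)=0$, and $\Phi'=I\ge0$ between steps. The jumps are upward by condition 2 of Definition 3.1. Between steps, the derivative of $\theta\Phi/(1+\theta\beta)$ is the integrand of (3). Its value at $\beta_{\max}$ is at most $I_{\rm out}$. □

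## V. Stability

Let $h(t,y)$ satisfy $E[h|Y]=0$. For small $r$ of either sign, $q(1+rh)$ is a clustering with the same support as $q$. Under this perturbation the law of any tuple $W$ of our variables is multiplied by $1+rE[h|W]$. The second derivative of $H(W)$ at $r=0$ is therefore $-E\big[E[h|W]^2\big]$. Applying this to $W=(T,Y)$, $W=T$ and $W=(X,T)$ gives

$$\frac{d^2F_\beta}{dr^2}\Big|_{r=0}=-Eh^2+\beta\sum_tp(t)\operatorname{Var}_t\big(E_t[h|X]\big). \tag{4}$$

This is non-positive at a local maximizer, including one on the boundary.

*Lemma 5.1:* Let $q$ be a local maximizer of $F_\beta$, let $0<\gamma<1$, and let $b\ge1/((1-\gamma)\beta)$. If $g(y)$ vanishes wherever $q(t|y)>\gamma$, then

$$\operatorname{Var}_t\big(E_t[g|X]\big)\le b\,E_t[g^2].$$

*Proof:* Where $g(y)\neq0$, put

$$h(t,y)=g(y),\qquad h(t',y)=-\frac{g(y)\,q(t|y)}{1-q(t|y)}\quad(t'\ne t), \tag{5}$$

and put $h=0$ elsewhere. Then $E[h|Y]=0$, and

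$$Eh^2=p(t)\,E_t\Big[\frac{g^2}{1-q(t|Y)}\Big]\le\frac{p(t)\,E_t[g^2]}{1-\gamma}.$$

Now keep only the term for class $t$ in the sum in (4). □

We apply this to parts of a code. Let $\mathcal E$ be an event determined by $(T,Y,U)$ on which $q(T|Y)\le\gamma$, and put

$$a_{tu}=P(\mathcal E,U=u\mid T=t),\qquad a_{tu}(x)=P(\mathcal E,U=u\mid T=t,X=x).$$

The function $g(y)=p(u|y)1_{\mathcal E}(t,y,u)$ satisfies $g^2\le g$. So Lemma 5.1 gives

$$E_t\big[a_{tu}(X)^2\big]\le a_{tu}(a_{tu}+b). \tag{6}$$

The next lemma says that undecided responses whose codeword is rare within their class must be spread over a much more probable set of stimuli.

*Lemma 5.2:* Suppose that (6) holds and that $a_{tu}\le\alpha$ for all $t,u$. Let the lists $\mathcal L(x)$ have size at most $s$, and let $\mathcal G$ be an event determined by $(X,T)$. Then

$$P(\mathcal E)\le s(b+\alpha)P(\mathcal G)+2e_0,\qquad e_0:=P\big(\mathcal E\setminus(\mathcal G\cap\{U\in\mathcal L(X)\})\big).$$

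*Proof:* By the Cauchy–Schwarz inequality and (6),

$$\begin{aligned}(P(\mathcal E)-e_0)^2&=\Big(E\Big[1_{\mathcal G}\sum_{u\in\mathcal L(X)}a_{Tu}(X)\Big]\Big)^2\\&\le sP(\mathcal G)\,E\sum_ua_{Tu}(X)^2\ \le\ s(b+\alpha)P(\mathcal G)P(\mathcal E).\end{aligned}$$

The left side is at least $P(\mathcal E)(P(\mathcal E)-2e_0)$. □

## VI. The Information Retained by Annealing

### A. Reliable codes

In this subsection $H=H(U)$ and $\ell=\log k$. The key step compares two deficits at a local maximizer. The entropy still to be spent, $H-J$, is smaller than the information still to be gained, $H-I$, by a factor of about $\beta$.

*Lemma 6.1:* Let $U$ be a $(k,1,\delta)$-code with $0<\delta<1$, let $N\ge k$, and let $q$ be a local maximizer of $F_\beta$. If $\frac1{(1-\delta)\beta}+\delta\le\lambda\le1$, then

$$H-J\le\lambda(H-I)+7\delta\ell+2\log(e/\delta).$$

*Proof:* Put $c=\log(1/\delta)$, and define the random variables

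$$A=\log\frac1{Np(U)\,q(T|Y)},\qquad B=\log\frac1{Np(U)\,p(T|X)}.$$

Then $EA=H-J$, and $EB=H-\log N+H(T|X)\le H-I$. Direct summation gives

$$Ee^{A}\le k,\qquad Ee^{A-B}\le1. \tag{7}$$

Fix $z\ge2c$ and let

$$\mathcal E=\{A>z,\ \ q(T|Y)\le\delta,\ \ p(U|T)\le\delta\}.$$

We first show that the last two conditions remove little probability.

If $A>z$ and $q(T|Y)>\delta$, then $p(U)<e^{-z}/(N\delta)$. Since $k\le N$, this has probability at most $e^{-z}/\delta\le\delta$.

For each $t$, at most $1/\delta$ values of $u$ have $p(u|t)>\delta$. Each pair $(t,u)$ satisfies

$$P(A>z,\,T=t,\,U=u)\le\sum_yp(y,u)\frac{e^{-z}}{Np(u)}=\frac{e^{-z}}N .$$

So the event $\{A>z,\ p(U|T)>\delta\}$ also has probability at most $\delta$. Hence $P(A>z)\le P(\mathcal E)+2\delta$.

Let $\hat U$ be the class predicted from $X$. Define $\hat B$ like $B$, with $\hat U$ in place of $U$, and let $\mathcal G=\{\hat B>z-c\}$. Then

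$$P(\mathcal G)\le P(B>z-c)+\delta .$$

On $\mathcal E$, the event $\mathcal G\cap\{U=\hat U\}$ can fail only if $U\ne\hat U$ or $A-B>c$. By (7), this has probability at most $2\delta$. Lemma 5.2, with $s=1$ and $\gamma=\alpha=\delta$, now gives

$$P(A>z)\le\lambda P(B>z-c)+7\delta .$$

Integrate this over $2c\le z\le2c+\ell$. For larger $z$ use $P(A>z)\le ke^{-z}$, which follows from (7). Writing $A_\pm$ for the positive and negative parts, we obtain

$$EA_+\le\lambda EB_++7\delta\ell+2c+1 .$$

By (7) we also have $EB_-\le EA_-+E(A-B)_+\le EA_-+1$. Since $\lambda\le1$, it follows that $EA_-\ge\lambda EB_--1$. Subtracting gives $EA\le\lambda EB+7\delta\ell+2c+2$. □

*Theorem 6.2:* Suppose that the source has a $(k,1,\delta)$-code $U$, with $0<\delta<1$. Every run with $N\ge k$ classes and pace $\delta$ satisfies

$$I_{\rm out}\ge H(U)-\Big(2\sqrt\sigma+\frac1{\beta_{\max}}\Big)\log k,\qquad\sigma:=11\delta+\frac{2\log(e/\delta)}{\log k}.$$

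*Proof:* We may assume that $\sigma<1/4$ and $1/\beta_{\max}<1-\sigma$, since otherwise the right side is not positive.

Let $\tau=1/\beta$ be the temperature. For $1/\beta_{\max}<\tau\le1-\sigma$, (2) shows that Lemma 6.1 applies to the current clustering with $\lambda=\tau+4\delta$. As $H-I\le\ell$, we get

$$H-J\le\tau(H-I)+\sigma\ell. \tag{8}$$

Consider

$$R=(H-I)-\tau(H-J)=(1-\tau)H-\tau\Phi .$$

By Lemma 4.1, $R\le\sigma\ell$ at $\tau=1-\sigma$, and $R$ jumps only downward as $\tau$ decreases. Between steps, $dR/d\tau=-(H-J)$.

Substituting $H-I=R+\tau(H-J)$ into (8) gives $(1-\tau^2)(H-J)\le\tau R+\sigma\ell$. Equivalently,

$$-\frac d{d\tau}\,\frac R{\sqrt{1-\tau^2}}\le\frac{\sigma\ell}{(1-\tau^2)^{3/2}} .$$

An antiderivative of $(1-\tau^2)^{-3/2}$ is $\tau/\sqrt{1-\tau^2}$, and $1-\tau^2\ge\sigma$ at $\tau=1-\sigma$. Integrating down to $\tau=1/\beta_{\max}$, we find that the run ends with

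$$R\le\frac{\sigma\ell+\sigma\ell}{\sqrt\sigma}=2\ell\sqrt\sigma .$$

Finally, $H-I_{\rm out}=R+\tau(H-J)\le R+\ell/\beta_{\max}$. □

Suppose that $k\to\infty$ and $\beta_{\max}\to\infty$, while the error of the code and the pace tend to zero. Taking for $\delta$ the largest of the error, the pace and $1/\log k$, we obtain

$$I_{\rm out}\ge H(U)-o(\log k).$$

If the codewords are equally likely and $N=k$, then $I_{\rm out}=(1-o(1))I_N^*$. Annealing is then asymptotically globally optimal, whatever structure the source has inside the codeword classes.

The run may have found a different code that is equally good. However, $I(X;T)\le I(U;T)+I(X;Y|U)$. So if $U$ accounts for all but $o(\log k)$ of $I(X;Y)$, then $H(U|T)=o(\log k)$, and in this sense annealing finds $U$ itself.

### B. Spare classes

We now allow ambiguous codes. The next lemma bounds the information in a code that a local maximizer has missed.

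*Lemma 6.3:* Let $U$ be a $(k,s,\delta)$-code and let $q$ be a local maximizer of $F_\beta$ with $N\ge6$. If $2/\beta\le b\le1$ and $0<\epsilon<1$, then

$$I(X;U|T)\le sb\log\frac{e^2k}b+2\delta\log(k+1)+\epsilon+\frac{\log(k/\epsilon)}{\log(N/2e)}\,J .$$

*Proof:* Let $Z=1$ if $q(T|Y)>\frac12$, and $Z=0$ otherwise. Put $\phi=P(Z=1)$. We have

$$I(X;U|T)\le I(X;U,Z|T)=E\log\frac{p(U,Z|X,T)}{p(U,Z|T)},$$

and we split the expectation according to $Z$.

*Frozen responses.* We have $E[1_{Z=1}/p(U,Z|T)]\le k$. By Jensen's inequality, the event $Z=1$ contributes at most

$$\phi\log(k/\phi)\le\phi\log(k/\epsilon)+\epsilon .$$

With $\omega=Nq(t|y)$,

$$J=\frac1N\sum_{y,t}p(y)(\omega\log\omega-\omega+1).$$

Every bracket is non-negative, and those with $\omega>N/2$ are at least $\omega\log(N/2e)$. Hence $J\ge\phi\log(N/2e)$. This accounts for the last two terms of the bound.

*Undecided responses.* Take $\mathcal E=\{Z=0\}$ and $\gamma=\frac12$ in (6). By Jensen's inequality,

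$$E_t\Big[a_{tu}(X)\log\frac{a_{tu}(X)}{a_{tu}}\Big]\le a_{tu}\log\frac{E_t[a_{tu}(X)^2]}{a_{tu}^2}\le a_{tu}\log\Big(1+\frac b{a_{tu}}\Big).$$

So the event $Z=0$ contributes at most

$$E\Big[1_{Z=0}\log\Big(1+\frac b{a_{TU}}\Big)\Big]=\int_0^\infty w(\alpha)\frac{b\,d\alpha}{\alpha(\alpha+b)},$$

where $w(\alpha)=P(Z=0,\ a_{TU}\le\alpha)$.

Clearly $w(\alpha)\le\min(1,k\alpha)$. The ranges $\alpha\le b/k$ and $\alpha\ge1$ therefore contribute at most $b$ each.

Apply Lemma 5.2 to the event defining $w(\alpha)$, with $\mathcal G$ the whole space. It gives $w(\alpha)\le s(b+\alpha)+2\delta$. So the range $b/k\le\alpha\le1$ contributes at most $sb\log(k/b)+2\delta\log(k+1)$. □

*Theorem 6.4:* Let $U$ be a $(k,s,\delta)$-code and let $0<\epsilon\le\frac14$. Every run with pace $1$,

$$N\ge6\,(k/\epsilon)^{s/\epsilon}\qquad\text{and}\qquad\beta_{\max}\ge s/\epsilon^2$$

satisfies

$$I_{\rm out}\ge I(X;U)-2\delta\log(k+1)-15\,\epsilon\log\frac1\epsilon\,\log\frac k\epsilon .$$

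*Proof:* Put $\theta=\epsilon/s$, $v=\theta\beta$, and $I_0=I(X;U)-2\delta\log(k+1)-\epsilon$. We may assume that $I_0\ge0$.

For $4\epsilon\le v<1/\epsilon$ we have $4s\le\beta<\beta_{\max}$. By (2), Lemma 6.3 applies to the current clustering with $b=4/\beta$. The coefficient of $J$ there is at most $\theta$, and

$$sb\log\frac{e^2k}b\le\frac{4\epsilon}v\log\frac{2k^2}{\epsilon^2}\le\frac{10\epsilon}v\log\frac k\epsilon .$$

Since $I(X;U)\le I+I(X;U|T)$, it follows that

$$I+\theta J\ge I_0-\frac{10\epsilon}v\log\frac k\epsilon .$$

Insert this into (3), and drop the non-negative contribution of the other values of $v$. We have

$$\int_{4\epsilon}^{1/\epsilon}\frac{dv}{(1+v)^2}\ge1-5\epsilon,\qquad\int_{4\epsilon}^\infty\frac{dv}{v(1+v)^2}\le\log\frac1\epsilon .$$

Therefore

$$I_{\rm out}\ge I_0-5\epsilon\log k-10\,\epsilon\log\frac1\epsilon\,\log\frac k\epsilon .$$

To finish, note that $\epsilon+5\epsilon\log k\le5\epsilon\log(1/\epsilon)\log(k/\epsilon)$. □

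Doubling $\beta$ at each step is allowed, so $O(\log(s/\epsilon))$ annealing steps suffice.

*Corollary 6.5:* There is an absolute constant $C$ with the following property. Let $k\ge2$ and $0<\zeta\le\frac12$. For every source, every run with pace $1$,

$$\log N\ge C\,\frac k\zeta\log^3\frac k\zeta\qquad\text{and}\qquad\beta_{\max}\ge C\,\frac k{\zeta^2}\log^4\frac k\zeta$$

has $I_{\rm out}\ge I_k^*-\zeta$.

*Proof:* Apply Theorem 6.4 to an optimal $U$, with $s=k$, $\delta=0$, and $\epsilon$ a small constant multiple of $\zeta/\log^2(k/\zeta)$. □

## VII. Lower Bounds on the Number of Classes

### A. A lower bound for annealing

*Theorem 7.1:* Let $2\le s<k$ and $N\ge2$. There is a source with a uniformly distributed $(k,s,0)$-code $U$, for which $I(X;U)=\log(k/s)$, with the following property. Every schedule that avoids the value $\beta=s$ and has $\beta_{\max}>s$ admits a run with $I_{\rm out}=(\log N)/s$.

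*Proof:* Let $Y=(U,V)$, where $U$ and $V$ are independent and uniform on $k$ and $N$ symbols. Let $X=(\mathcal L,V')$. Here $\mathcal L$ is a uniformly random set of $s$ symbols containing $U$. Independently, $V'$ equals $V$ with probability $1/s$ and is erased otherwise.

The squared maximal correlations of $(U,\mathcal L)$ and $(V,V')$ are $\frac{k-s}{s(k-1)}$ and $\frac1s$. The maximal correlation of a product of independent pairs is the larger of the two [21]. By (4), the uniform clustering is a strict local maximizer for $\beta<s$.

Now let $\beta>s$. The clustering $T=V$ has $I=(\log N)/s$, so its value of $F_\beta$ exceeds that of the uniform clustering. For any clustering,

$$I=\tfrac1sI(\mathcal L,V;T)+\big(1-\tfrac1s\big)I(\mathcal L;T),\qquad H(T|\mathcal L,V)\ge H(T|Y).$$

Hence

$$F_\beta\le\frac\beta s\log N-\Big(\frac\beta s-1\Big)H(T|Y)+\beta I(\mathcal L;T).$$

If $\xi=P(T\ne V)$ is small, then $H(T|Y)\ge\xi$ and $I(\mathcal L;T)=O(\xi^2)$. So $T=V$ is a local maximizer. The required run stays uniform while $\beta<s$ and equals $T=V$ afterwards. □

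This run moves only when the uniform solution becomes unstable, and it moves in a direction that loses stability first. It retains half of $I(X;U)$ only if $N\ge(k/s)^{s/2}$.

### B. A lower bound for all efficient algorithms

The *expansion* of a set $S$ of vertices in a regular graph is the probability that one step of the random walk, started uniformly in $S$, leaves $S$. The following hypothesis is due to Raghavendra and Steurer [18].

*Hypothesis 7.2 (Small Set Expansion):* For every $\eta>0$ there is a $\nu\in(0,\frac12]$ such that it is NP-hard to distinguish between these two kinds of regular graph:

- (a) some set containing a fraction $\nu$ of the vertices has expansion at most $\eta$;
- (b) every such set has expansion at least $1-\eta$.

*Theorem 7.3:* Assume Hypothesis 7.2. For every rational $\delta\in(0,\frac12)$ there is a $C$ such that, for all fixed integers $k\ge s\ge C$ and $N\ge2$, it is NP-hard to distinguish between these two kinds of source, given as rational tables:

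- (a) the source has a uniformly distributed $(k,s,\delta)$-code;
- (b) $I_N^*\le C(\log N)/s$.

*Proof:* Put $c_0=1+\log(4/\delta)$ and $d=\lfloor\delta s/(4c_0)\rfloor$. For $C$ large, $d\ge\delta s/(8c_0)\ge1$. We will choose $\eta\le\delta/4$ at the end, depending only on $\delta,k,s,N$. Let $\nu$ be given by the hypothesis, and put $m=\lceil\nu^{-1}\log(4/\delta)\rceil$. Then $1\le m\nu\le c_0$.

*The source.* Let the graph have vertex set $\mathcal V$, where $\nu|\mathcal V|$ is an integer that we may assume is at least 2. Let $\Omega=\mathcal V\times\{1,\dots,k\}$ be the set of colored vertices. Let $G$ be the operator of the random walk, which leaves colors unchanged. Measures and norms refer to uniform probability distributions.

Draw $Y_1,\dots,Y_m$ independently and uniformly from $\Omega$. The response $Y$ is their *unordered* multiset. The stimulus is $X=(X_1,\dots,X_m)$, with each $X_i$ generated independently from $Y_i$ as follows.

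- With probability $\delta/4$, $X_i$ is erased.
- Otherwise $X_i\in\Omega^d$. A uniformly chosen position holds the result of one step of the walk from $Y_i$, and the other positions are independent and uniform.

The table of $p(x,y)$ can be computed in time polynomial in the size of the graph.

*Case (a).* Let $S$ be the set with small expansion. Let $U$ be the color of a uniformly chosen member of $Y$ whose vertex lies in $S$. If there is no such member, let $U$ be a random color. Then $U$ is uniform. Let $\mathcal L(X)$ consist of the colors of the entries of $X$ with vertex in $S$, truncated to $s$ colors.

There are four ways for $U$ to miss this list:

- no member of $Y$ has its vertex in $S$, which has probability $(1-\nu)^m$;
- the chosen member is erased, which has probability at most $\delta/4$;
- its step leaves $S$, which has probability at most $\eta$;
- more than $s$ entries of $X$ have their vertex in $S$, which has probability at most $md\nu/s$ by Markov's inequality.

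Each of these is at most $\delta/4$. So $U$ is a $(k,s,\delta)$-code.

*Case (b), step 1: the walk flattens small sets.* We claim that if $M\ge1$ and $S_0\subset\mathcal V$ has measure at most $M\nu$, then

$$\|G1_{S_0}\|^2\le O(M^2\eta^{1/3})\,\nu . \tag{9}$$

The set $S_1=\{G1_{S_0}>\eta^{1/3}\}$ has measure at most $M\nu\eta^{-1/3}$, and

$$\|G1_{S_0}\|^2\le\eta^{1/3}M\nu+\langle1_{S_1},G1_{S_0}\rangle .$$

Cut $S_0\cup S_1$ into $O(M\eta^{-1/3})$ pieces of measure at most $\nu/2$. Any two pieces lie in a set $S$ of measure $\nu$, for which $\langle1_S,G1_S\rangle\le\eta\nu$. Summing over pairs of pieces proves (9).

*Step 2: reduction to one coordinate.* Let $T$ be any clustering of $Y$ into $N$ classes. Let $W$ record which of $X_2,\dots,X_m$ are erased, together with $Y_j$ for the other indices $j\ge2$. The $X_i$ are independent, and $X_2,\dots,X_m$ can be generated from $W$. The chain rule, symmetry and data processing therefore give

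$$I(X;T)\le m\,I(X_1;T,X_2,\dots,X_m)\le m\,I(X_1;T,W). \tag{10}$$

Let $n$ be the number of coordinates $Y_j$ that $W$ does not reveal, including $Y_1$. Let $\Lambda=-\log p(T|W)$. Given $(T,W)$, these $n$ coordinates have a joint density bounded by $e^\Lambda$. They are exchangeable, because $Y$ is unordered. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. So the conditional density $f$ of $Y_1$ satisfies

$$f\le e^\Lambda,\qquad D(f):=\int(f\log f-f+1)\le\Lambda/n. \tag{11}$$

The variable $n-1$ is binomial with parameters $m-1$ and $\delta/4$. Hence $E[m/n]\le4/\delta$ and $E[(m/n)^2]\le32/\delta^2$. Also $E[\Lambda|W]\le\log N$ and $E[\Lambda^2|W]\le N$. Since $n$ is a function of $W$,

$$E\frac{m\Lambda}n\le\frac{4\log N}\delta,\qquad E\Big(\frac{m\Lambda}n\Big)^2\le\frac{32N}{\delta^2}. \tag{12}$$

Given $(T,W)$, and given that it is not erased, $X_1$ has density $\frac1d\sum_j(Gf)(\omega_j)$ at $(\omega_1,\dots,\omega_d)$. Its relative entropy is at most $D(f)$ by data processing. It is also at most the $\chi^2$ divergence, which equals $\|Gf-1\|^2/d$. By (10) and (11),

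$$I(X;T)\le E\min\Big(\frac{m\Lambda}n,\ \frac md\|Gf-1\|^2\Big). \tag{13}$$

*Step 3: conclusion.* Call $(T,W)$ *good* if $\Lambda\le\Lambda_0$ and $m/n\le\Lambda_0$. By Markov's inequality, this fails with probability at most $(\log N+4/\delta)/\Lambda_0$. By (12) and the Cauchy–Schwarz inequality, we can fix $\Lambda_0\ge1$, depending only on $\delta,s,N$, so that failure contributes at most $1/s$ to (13).

On the good event, write $f-1=f_1+f_2$ with $f_2=(f-1)1_{\{f>2\}}$. The function $x\log x-x+1$ is at least $\frac13\min(1,(x-1)^2)$. So $\|f_1\|^2$ and the measure of $\{f>2\}$ are both at most $3\Lambda/n$.

The projection of $\{f>2\}$ to $\mathcal V$ therefore has measure at most $M\nu$, where $M=3k\Lambda_0^2$. Since $0\le f_2\le e^{\Lambda_0}$, (9) gives

$$m\|Gf-1\|^2\le\frac{6m\Lambda}n+O\big(c_0\,e^{2\Lambda_0}M^2\eta^{1/3}\big).$$

Choose $\eta$ so that the last term is at most 1. Then (12) and (13) yield

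$$I(X;T)\le\frac1d\Big(\frac{24\log N}\delta+1\Big)+\frac1s\le\frac{C\log N}s .\qquad\square$$

In case (a), Fano's inequality gives $I(X;U)\ge(1-\delta)\log(k/s)-\log2$. The information of a proposed clustering is easy to evaluate. So, under Hypothesis 7.2 and $\mathrm P\ne\mathrm{NP}$, we obtain two comparisons for large $k$.

1) Take $\delta=1/4$ and $s=\lfloor k/10\rfloor$. Then $I_k^*\ge1$ in case (a). A polynomial time algorithm that always retains $I_k^*-\frac12$ needs $N=e^{\Omega(k)}$ classes. By Corollary 6.5, annealing does so with $N=e^{O(k\log^3k)}$.
2) Take $\delta=1/50$ and $C\le s\le\sqrt k$, and consider sources with a uniformly distributed $(k,s,\delta)$-code. A polynomial time algorithm that retains $\frac13\log k$ nats on all of them needs $N=k^{\Omega(s)}$ classes. By Theorem 6.4, annealing does so with $N=k^{O(s)}$.

## VIII. Consequences

### A. Returning to $k$ classes

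Theorem 7.3 indicates that spare classes cannot be removed efficiently in general. They can be removed when the total information is bounded.

*Theorem 8.1:* For all $k\ge2$ and $D,\zeta>0$ there are $\beta_*$ and $N_0$ with the following property. For every source with $I(X;Y)\le D$, and every run with $N\ge N_0$ classes and $\beta_{\max}=\beta_*$, there is a map $\pi:\{1,\dots,N\}\to\{1,\dots,k\}$ such that the final clustering $T$ satisfies

$$I(X;\pi(T))\ge I_k^*-\zeta .$$

*Proof:* Choose $\xi\in(0,\frac12]$ with $h_2(\xi)+\xi\log k\le\zeta$, where $h_2$ is the binary entropy. Let $U$ attain $I_k^*$. Lemma 4.1 gives $J\le\beta_*D$ at the end of the run.

Apply Lemma 6.3 with $s=k$, $\delta=0$ and $b=2/\beta_*$. By choosing first $\epsilon$ and $\beta_*$, and then $N_0$, we ensure that $I(X;U|T)\le2\xi^2$.

Generate $U'$ from $T$ through the channel $p(u|t)$. Then $H(U')=H(U)$. By Pinsker's inequality, the laws of $(X,U)$ and $(X,U')$ are within $\xi$ in total variation. They can thus be coupled with a common $X$ so that $P(U\ne U')\le\xi$. Fano's inequality gives $H(U'|X)\le H(U|X)+\zeta$, and so $I(X;U')\ge I_k^*-\zeta$.

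Mutual information is convex in the channel from $T$ to $U'$. Some deterministic channel therefore does at least as well. □

The number of maps $\pi$ to be tried does not depend on the alphabets.

### B. Inexact local maximization

The comparison in Section VII would be unfair if exact local maximizers were essential to Theorem 6.4. They are not.

Fix a tolerance $0<\kappa<1$. For each class $t$, formulas (4) and (5) define a quadratic form in the vectors $g$ supported on $\{y:q(t|y)\le\frac12\}$. Consider the following solver. While one of these forms has an eigenvalue above $\kappa/K$, take a corresponding eigenvector of Euclidean length one, and move to the better of the two clusterings $q(1\pm rh)$, where $r=\kappa/(4K(1+2\beta))$.

*Proposition 8.2:* This solver stops after $O(K^3(1+\beta)^3\kappa^{-3}\log N)$ moves. If it is used at each step of a schedule with pace $\frac13$, then Theorem 6.4 holds with an additional loss of $Nk\kappa\log(k/\epsilon)$.

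*Proof:* We have $|h|\le1$, so the third derivative of $F_\beta$ along the move is at most $4(1+2\beta)$ in absolute value. By Taylor's theorem, each move gains at least $\kappa r^2/(3K)$. Since $0\le F_\beta\le(1+\beta)\log N$, the first claim follows. Lemma 4.1 still applies, because the moves only increase $F_\beta$.

When the solver stops, (4) is at most $\kappa$ whenever $0\le g\le1$. In the notation of Lemma 6.3, this gives

$$\beta_j\,p(t)\operatorname{Var}_t\big(a_{tu}(X)\big)\le2p(t)a_{tu}+\kappa .$$

So (6) holds with $b=4/\beta\ge3/\beta_j$ for every pair $(t,u)$ with $p(t)a_{tu}\ge\kappa$. Set $Z=1$ on the other pairs. This increases $\phi$ by at most $Nk\kappa$, and the rest of the proofs of Lemma 6.3 and Theorem 6.4 is unchanged. □

### C. The Information Bottleneck

The entropy term in (1) matters. Define runs for the Information Bottleneck cost $\beta I(X;T)-I(Y;T)$ as in Definition 3.1.

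Let the source consist of $N$ blocks of positive probability, so that the block label $V$ is a function of $X$ and also of $Y$. The cost is at most $(\beta-1)I(Y;T)$, with equality at $T=V$. Moreover, $T=V$ is a local maximizer of $I(Y;T)$. Indeed, a perturbation of size $\xi$ changes $H(T)$ by $O(\xi)$, while it makes $H(T|Y)$ of order $\xi\log(1/\xi)$.

Every schedule therefore admits a run that is uniform for $\beta\le1$ and equals $T=V$ for $\beta>1$. It retains at most $H(V)$. This is arbitrarily small when one block has nearly all the probability, and that block may contain any code. So for no number of classes do the guarantees of Section VI hold for this cost.

The reason is that (1) charges about $\log N$ for every frozen response, including the responses in one very large class. The Information Bottleneck charges almost nothing for such a class.

## IX. Conclusions

Annealing from the uniform solution need not reach the global optimum, even when every unstable branch is followed. It nevertheless has global guarantees, and they follow from two facts: each step is locally stable, and no step lowers the cost function.

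For a large and reliable code, which is the model of neural coding adopted in [1], slow annealing retains asymptotically all of the entropy of the code with no spare classes. For ambiguous codes, and for arbitrary sources, spare classes make up the difference. Their number grows exponentially with the ambiguity, and under the Small Set Expansion Hypothesis this is true of every efficient method.

These are worst case statements. Theorem 6.2 is asymptotic in the manner of a coding theorem, and says nothing for a code with a handful of classes. The number of classes in Corollary 6.5 is far larger than is used in experiments.

### Future work

We have not determined whether the square root in Theorem 6.2 is necessary, nor the best dependence on $\zeta$ in Corollary 6.5. Both may improve for a particular rule for resolving jumps, such as gradient ascent. It would also be useful to know whether the lower bound of Theorem 7.3 follows from $\mathrm P\ne\mathrm{NP}$ alone.
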